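# Worst-case complexity of randomized exact and inexact Newton's methods for semialgebraic variational inclusions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Newton's method for $0\in f(x)+F(x)$ in $\mathbb R^n$, where $F$ has closed graph and $f$ is Lipschitz and built from $J$ algebraic pieces of degree at most $D$. The method linearizes $f$ at a random point near the iterate, and calls a safeguard when a step fails to halve the residual. Suppose that the solution is semistable and that the linearized inclusions are uniformly solvable and stable. Then residual $\varepsilon$ is reached in $O(JD^2(\Lambda+\log\log(\rho_0/\varepsilon)))$ expected iterations. Here $\rho_0$ is the initial residual and $\Lambda$ is logarithmic in $n$, $J$, $D$, the condition number and the inverse noise level. The factor $JD^2$ is sharp for this method. The order of convergence is almost surely at least $D/(D-1)$ in every dimension, whereas without randomization it can be $1+2^{-(n-1)/2}$ with $J$ and $D$ fixed. A variant with $2n+1$ linearizations per iteration satisfies the same iteration bound under semistability alone. The safeguard needs polynomially many forward–backward steps for strongly monotone problems, but can need exponentially many evaluations under semistability alone.

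**Keywords:** variational inclusion; semistability; semialgebraic function; subanalytic function; semismooth Newton method; randomization; Remez inequality.

**Mathematics Subject Classification:** 49J53, 49M15, 65K15, 65Y20, 14P10.

## 1 Introduction

Since the work of Robinson [17], optimality systems, complementarity problems and variational inequalities have been treated together as variational inclusions

$$0\in f(x)+F(x),\tag{1}$$

where $f$ is a function and $F$ is a set-valued map. When $f$ is only Lipschitz, Newton's method takes the form

$$0\in f(x_k)+A_k(x_{k+1}-x_k)+F(x_{k+1}),\qquad A_k\in\partial^\circ f(x_k),\tag{2}$$

with $\partial^\circ f$ the Clarke Jacobian. Qi and Sun [16] proved its local superlinear convergence for regular semismooth equations. Extensions to inclusions are given in [8, 10, 12]. Bolte, Daniilidis and Lewis [2] showed that a Lipschitz subanalytic function satisfies, for $y$ near $x$ and some $\gamma>0$,

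$$\|f(y)-f(x)-A(y-x)\|\le C_x\|y-x\|^{1+\gamma},\qquad A\in\partial^\circ f(y).\tag{3}$$

Cabuzel, Pietrus and Burnet [6] used (3) with the aim of extending Bonnans' theory of semistable solutions [3] to subanalytic inclusions. Their argument replaces $C_x$ by its largest value near the solution. Such a constant would also give convergence that is uniform under perturbations, as in the smooth results of Dontchev [9] and Piétrus [15]. However, it need not exist: take $f=|\cdot|$ and $y=-x$. Example 2.1 shows that Theorems 3.1 and 3.2 of [6] require a further assumption.

There are thus two obstacles to deriving an iteration count from (3). The constant $C_x$ can blow up as the solution approaches a kink. The exponent $\gamma$ can be exponentially small in the dimension, even when the degrees are fixed. Recent quantitative results do not remove these obstacles. The bound of Charisopoulos and Davis [7] depends on a constant and an exponent as in (3). Roubal's semilocal theorem [18] takes a decrease modulus as a hypothesis. In [1] the nonasymptotic rates are sublinear or linear, and the superlinear rates are asymptotic.

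The goal of this paper is to show that, for semialgebraic $f$, both obstacles disappear if the method is safeguarded and the point of linearization is slightly perturbed. We consider

$$0\in f(y_k)+f'(y_k)(x_{k+1}-y_k)+\omega_k+F(x_{k+1}).\tag{4}$$

Here $y_k$ is uniformly distributed in the ball of radius $\theta\rho_k$ about $x_k$, $\rho_k$ is the current residual, and $\omega_k$ is an error of second order in $\rho_k$. A step that does not halve the residual is replaced by a safeguard step that does.

Assume that $f$ has $J$ algebraic pieces of degree at most $D$, that the solution is semistable, and that the linearized inclusions are solvable and stable, with condition number $\kappa$. We prove that the expected number of iterations needed to reach residual $\varepsilon$ is at most an absolute constant times

$$JD^2\Big(\log\frac{nJD\kappa}{\theta}+\log\log\frac{\rho_0}{\varepsilon}\Big).$$

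The coefficients of the pieces, the map $F$ and the position of the solution enter only through $\kappa$ and $\rho_0$. If $f$ is strongly monotone and $F$ is maximal monotone, the bound holds from every starting point and the safeguard takes polynomially many forward–backward steps. To our knowledge, this is the first doubly logarithmic bound for Lipschitz semialgebraic problems whose constants are polynomial in the degree and the number of pieces. We count evaluations and subproblems, in real arithmetic.

We also prove that the almost sure order of (4) is at least $D/(D-1)$, which is the worst order in dimension one. For general subanalytic $f$, the order is governed by the Puiseux expansion along a generic line. Finally, a method with memory attains the same iteration bound without any assumption on the linearizations. It therefore converges superlinearly under semistability, as sought in [6], and hemistability is not needed.

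Sampling derivatives near the iterate is familiar from gradient sampling [5], and the analysis is in the spirit of smoothed analysis [20], although the problem itself is not perturbed. The main new tool is Theorem 3.1, an averaged form of (3) with explicit constants that is valid at all points and all scales.

Section 2 contains the definitions and assumptions, and Section 3 the estimates on random linearizations. Method (4) is analyzed in Section 4 and the method with memory in Section 5. Section 6 shows that the factor $JD^2$ and the order are sharp for (4), and that randomization cannot be dropped.

## 2 Preliminaries

Norms are Euclidean, $B_r(x)$ is a closed ball, $|E|$ is the Lebesgue measure of $E$, and logarithms are natural. The set $X$ is an open ball of $\mathbb R^n$ or the whole space. The map $F:\mathbb R^n\rightrightarrows\mathbb R^n$ has closed graph, and $x^*\in X$ solves (1). We assume that $f:X\to\mathbb R^n$ is 1-Lipschitz, which is achieved by dividing (1) by a constant.

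### 2.1 Semialgebraic and subanalytic functions

**Definition 2.1** *Let $J\ge1$ and $D\ge2$ be integers and $H\ge0$. The function $f$ is of type $(J,D,H)$ if*

$$f=f_0+\sum_l g_l\,b_l,$$

*where $f_0$ has an $H$-Lipschitz derivative, the $b_l$ are vectors of norm at most 1, and the $g_l:X\to\mathbb R$ are 1-Lipschitz and semialgebraic. The graph of $g_l$ must be covered by the zero sets of $J_l$ nonzero polynomials of degree at most $D$, with $\sum_lJ_l\le J$.*

After scaling, every Lipschitz semialgebraic function is of some type $(J,D,0)$, as one sees by taking its components for the $g_l$. Pieces are counted term by term, so a sum of $N$ hinge functions has $J=2N$, although it may have exponentially many regions of linearity. On a bounded set, the Fischer–Burmeister reformulation of a polynomial complementarity problem of degree $d$ has $J=n$ and $D=d+1$. Indeed, $w=\sqrt{a^2+b^2}-a-b$ satisfies $w^2+2w(a+b)+2ab=0$.

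The restriction of a continuous subanalytic function to a compact ball is definable in the o-minimal structure $\mathbb R_{\rm an}$. We use the following standard facts about this structure [21, 22]:

- A definable function on a definable smooth manifold is $C^1$ outside a closed definable subset of smaller dimension.
- A definable function of one variable has a convergent Puiseux expansion at $0^+$.
- A bounded definable set of dimension $d$ can be covered by $O(s^{-d})$ balls of radius $s$ as $s\to0$.

We also need the Remez inequality in several variables.

**Proposition 2.1** (Brudnyi and Ganzburg [4]) *Let $\Omega\subset\mathbb R^d$ be a convex body, $E\subset\Omega$ a set of positive measure, and $P$ a real polynomial of degree at most $D$. Then*

$$\max_\Omega|P|\le\big(4d\,|\Omega|/|E|\big)^D\sup_E|P|.$$

### 2.2 Differentiability results

Throughout, $f$ is subanalytic or of type $(J,D,H)$. It is then $C^1$ near almost every $y$, and $\partial^\circ f(y)=\{f'(y)\}$ at such points. For these $y$ we put

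$$\ell_y(z)=f(y)+f'(y)(z-y),\qquad \operatorname{err}_f(x,y)=\|\ell_y(x)-f(x)\|.$$

Since $\|f'(y)\|\le1$, we always have

$$\operatorname{err}_f(x,y)\le2\|x-y\|.\tag{5}$$

### 2.3 Semistable solutions

A *pair* is a point $(x,v)$ of the graph of $F$ with $x\in X$. Its *residual* is $\rho(x,v)=\|f(x)+v\|$. We fix a starting pair $(x_0,v_0)$ with residual $\rho_0>0$ and a number $\kappa\ge1$.

- **(A1)** $B_{3\kappa\rho_0}(x^*)\subset X$, and $\|x-x^*\|\le\kappa\rho(x,v)$ for every pair $(x,v)$.
- **(A2)** For all $y\in B_{3\kappa\rho_0}(x^*)$, $A\in\partial^\circ f(y)$ and $\|b\|\le4\kappa\rho_0$, the inclusion $b\in f(x^*)+A(z-x^*)+F(z)$ has a solution $z\in X$, and each such solution satisfies $\|z-x^*\|\le\kappa\|b\|$.

Assumption (A1) is semistability [3, 6] with its constants displayed: at a semistable solution it holds for some $\kappa$ once $X$, and then $\rho_0$, are small enough. Assumption (A2) is a quantitative form of the usual conditions on the linearizations [8, 12].

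We call (1) *strongly monotone* if $X=\mathbb R^n$, $F$ is maximal monotone and $\langle f(x)-f(y),x-y\rangle\ge\|x-y\|^2/\kappa$ for all $x,y$. Then $f+F$ and all its linearizations are maximal monotone and strongly monotone with modulus $1/\kappa$. Hence (A1) and (A2) hold for every starting pair.

For method (2), assumption (A2) cannot be replaced by hemistability, which requires only that (2) have solutions $x_{k+1}$ tending to $x^*$ as $x_k\to x^*$.

**Example 2.1** Let $f(x)=|x|-x^2$ and $F(x)=\{|x|-cx^2\}$ near $0$, with $c>0$. The solution $x^*=0$ is semistable. For small $x_k=x>0$, the inclusion (2) reads

$$z+|z|+x^2-2xz-cz^2=0.$$

Its only small root is $z=-x(1+\sqrt{1+c})/c$, and by symmetry the same formula holds for $x<0$. At $x=0$ one may take $z=0$. Thus $x^*$ is hemistable. For $c=8$ we get $x_{k+1}=-x_k/2$, which converges only linearly. For $c=3$ we get $x_{k+1}=-x_k$, and no Newton sequence with $x_0\ne0$ converges to $x^*$.

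## 3 Linearization at a random point

For a finite nonempty set $S\subset\mathbb R$ put

$$\varphi_S(r)=r\exp\big(-\operatorname{dist}(\log r,S)/D\big),\qquad r>0.$$

This function is nondecreasing in $r$, and it does not decrease when $S$ is enlarged. The next theorem says that the mean linearization error is much smaller than $r$, except near at most $JD$ scales. Only the positions of these scales depend on the base point and on the coefficients.

**Theorem 3.1** *Let $f$ be of type $(J,D,H)$ and $x\in X$. There is a nonempty set $S$ of at most $JD$ real numbers with the following property. If $\sigma>0$, $B_{2\sigma}(z)\subset X\cap B_r(x)$ and $Y$ is uniformly distributed in $B_\sigma(z)$, then*

$$\mathbb E\operatorname{err}_f(x,Y)\le7000\,n^2JD\,\frac r\sigma\,\varphi_S(r)+\frac H2r^2.\tag{6}$$

**Proof:**
The term $f_0$ contributes at most $Hr^2/2$. By the triangle inequality, it suffices to treat one scalar function $g$ whose graph is covered by $J$ hypersurfaces, and then to take the union of the sets $S$. Translate so that $x=0$ and $g(0)=0$. Write $\operatorname{err}(y)=|g(y)-\langle\nabla g(y),y\rangle|$ and $\Omega=B_1(0)\times[-1,1]$.

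*Step 1: the exceptional scales.* Let $P=\sum_{i=0}^DP_i$ be one of the $J$ polynomials, split into homogeneous parts, and put $a_i=\max_\Omega|P_i|$. The convex function

$$t\mapsto\max_{a_i\ne0}(\log a_i+it)$$

has at most $D$ break points. (This is the numerical Newton polygon of Ostrowski [14], applied to the homogeneous parts.) Let $S$ collect the break points for all $J$ polynomials, or let $S=\{0\}$ if there are none.

Put $\Delta=\operatorname{dist}(\log r,S)$. For each $P$, a single index $j$ attains the maximum on all of $[\log r-\Delta,\log r+\Delta]$. Comparing the terms at the endpoints gives

$$a_ir^i\le e^{-\Delta}a_jr^j\qquad(i\ne j).\tag{7}$$

*Step 2: the mean error as a number of crossings.* Put $\tau=\sigma/(2nr)$, so that $\tau\le1/(4n)$. Let $I=[1,1+\tau]$, $B=B_\sigma(z)$ and $B'=B_{\sigma+\tau r}(z)$. Then $|B'|\le2|B|$, and $B\subset\lambda B'\subset B_{2\sigma}(z)$ for $\lambda\in I$.

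For $y\in B'$, define the Lipschitz function $q_y(\lambda)=g(\lambda y)/\lambda$ on $I$. For almost all $(y,\lambda)$ we have $|q_y'(\lambda)|=\operatorname{err}(\lambda y)/\lambda^2$. Since $(1+\tau)^{n+2}\le3$,

$$\int_{B'}\int_I|q_y'(\lambda)|\,d\lambda\,dy=\int_I\lambda^{-n-2}\int_{\lambda B'}\operatorname{err}\;d\lambda\ \ge\ \frac\tau3\int_B\operatorname{err}.$$

Moreover $|q_y(\lambda)-g(z)|\le2\sigma+\tau r\le3\sigma$. Let $\Omega'=B'\times[g(z)-3\sigma,g(z)+3\sigma]$, and let $\nu(y,w)$ be the number of $\lambda\in I$ with $q_y(\lambda)=w$. Banach's formula $\int_I|q_y'|=\int\nu(y,w)\,dw$ gives

$$\int_B\operatorname{err}\le\frac3\tau\int_{\Omega'}\nu.\tag{8}$$

*Step 3: where crossings occur.* If $q_y(\lambda)=w$, then $(\lambda y,\lambda w)$ lies on the graph of $g$. It therefore belongs to $r\Omega$ and is a zero of one of the polynomials $P$. By homogeneity and (7),

$$|P_j(y,w)|\le|P_j(\lambda y,\lambda w)|\le\sum_{i\ne j}a_ir^i\le De^{-\Delta}a_jr^j.$$

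Let $E_P$ be the set of points of $\Omega'$ at which $|P_j|\le De^{-\Delta}a_jr^j$. For almost every $(y,w)$ the polynomial $\lambda\mapsto P(\lambda y,\lambda w)$ is nonzero, so it has at most $D$ roots. Hence

$$\int_{\Omega'}\nu\le D\sum_P|E_P|.\tag{9}$$

*Step 4: the measure of $E_P$.* The point $\zeta=(z,g(z))$ lies in $r\Omega$, and $\zeta+\sigma\Omega\subset\Omega'$. Choose $\xi\in r\Omega$ with $|P_j(\xi)|=a_jr^j$. Then $\zeta+s(\xi-\zeta)\in\Omega'$ for $0\le s\le\sigma/(2r)$. Proposition 2.1, applied in the variable $s\in[0,1]$, gives

$$a_jr^j\le(8r/\sigma)^D\max_{\Omega'}|P_j|.$$

If $|E_P|>0$, apply the proposition again, to $E_P\subset\Omega'\subset\mathbb R^{n+1}$. Using $|\Omega'|\le12\sigma|B|$ and $D^{1/D}\le3/2$, we obtain

$$|E_P|\le4(n+1)|\Omega'|\,\frac{8r}\sigma\,D^{1/D}e^{-\Delta/D}\le1152\,n\,|B|\,\varphi_S(r).$$

Together with (8), (9) and $3/\tau=6nr/\sigma$, this proves (6). □

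The asymptotic order can be estimated more precisely, and for subanalytic functions as well.

**Definition 3.1** *Let $1<p\le2$. The function $f$ has generic order $p$ at $x^*$ if, for each $p'\in(1,p)$, there are $C,c>0$ such that*

$$\mathbb P\big(\operatorname{err}_f(x^*,Y)>r^{p'}\big)\le Cr^c$$

*whenever $Y$ is uniformly distributed in $B_r(x^*)\subset X$.*

**Proposition 3.1** *(a) Let $f$ be subanalytic and $1<p\le2$. Suppose that, for almost every unit vector $u$,*

$$f(x^*+ru)=f(x^*)+rf'(x^*;u)+O(r^p)\qquad(r\downarrow0),\tag{10}$$

*where the constant may depend on $u$. Then $f$ has generic order $p$ at $x^*$.*

*(b) A function of type $(J,D,H)$ has generic order $D/(D-1)$ at $x^*$.*

**Proof:**
Take $x^*=0$ and $f(0)=0$.

(a) Fix a rational $q\in(p',p)$ and a ball $B_a(0)\subset X$. Let $M(u)$ be the supremum of $\operatorname{err}_f(0,ru)/r^q$ over those $r\in(0,a)$ for which $f$ is $C^1$ near $ru$, with $M(u)=0$ if there are none. If (10) holds for $u$, differentiating the Puiseux expansion of $r\mapsto f(ru)$ gives $\operatorname{err}_f(0,ru)=O(r^p)$. With (5), this shows that $M(u)$ is finite.

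Since $M$ is definable, it is finite and continuous outside a closed definable subset $Z$ of the sphere with $\dim Z<n-1$. If $Z$ is empty, $M$ is bounded and we are done. Otherwise, the maximum of $M$ on $\{u:\operatorname{dist}(u,Z)\ge s\}$ is a finite definable function of small $s>0$. It is therefore $O(s^{-b})$ for some $b>0$. The remaining directions have measure $O(s)$, so $\{M>t\}$ has measure $O(t^{-1/b})$. For small $r$, we conclude that

$$\mathbb P\big(\operatorname{err}_f(0,Y)>r^{p'}\big)\le\mathbb P\big(M(Y/\|Y\|)>r^{p'-q}\big)=O\big(r^{(q-p')/b}\big).$$

(b) Generic order $p$ is preserved by finite sums, and $f_0$ has every generic order $p\le2$. By (a), it suffices to check (10) for each $g=g_l$, normalized by $g(0)=0$.

Fix $u$. The bounded semialgebraic function $w(r)=g(ru)/r$ has a limit $w_0$ at $0^+$, and one of the polynomials satisfies $P(ru,rw(r))=0$ for all small $r$. Let $P_j$ be its lowest nonzero homogeneous part. Outside a null set of directions, $P_j(u,\cdot)$ is not identically zero. If $P=P_j$, then $w$ is constant near $0$. Otherwise $j\le D-1$ and $P_j(u,w(r))=O(r)$. Then $w_0$ is a root of $P_j(u,\cdot)$ of multiplicity at most $D-1$, and $w(r)-w_0=O(r^{1/(D-1)})$. □

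By (3), every Lipschitz subanalytic function has some generic order $p>1$. Part (a) shows that exceptional curves do not affect it.

## 4 Convergence analysis of the randomized Newton type method

Fix a noise level $\theta\in(0,1/4]$. Given a pair $(x_k,v_k)$ with residual $\rho_k>0$, put $\delta_k=\rho_k^2/\max\{1,\rho_0\}$. One iteration consists of two steps.

1. *Trial.* Draw $y_k$ uniformly in $B_{\theta\rho_k}(x_k)$. Find a pair $(z,v)$ with $\|\ell_{y_k}(z)+v\|\le\delta_k$, and denote its residual by $\hat\rho_k$.
2. *Test.* If $\hat\rho_k\le\rho_k/2$, set $(x_{k+1},v_{k+1})=(z,v)$. Otherwise call a *safeguard*, that is, any procedure which returns a pair $(x_{k+1},v_{k+1})$ with residual at most $\rho_k/2$.

The trial is (4) with $\|\omega_k\|\le\delta_k$, and the method is *exact* if $\omega_k=0$. The method stops if a residual vanishes. All nonrandom choices may depend on the past in any measurable way. We write $r_k=3\kappa\rho_k$ and

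$$\Lambda=\log\big(nJD\kappa(1+H\rho_0)/\theta\big).$$

**Theorem 4.1** *Let $f$ be of type $(J,D,H)$, and assume (A1) and (A2). Then the method is well defined. For $0<\varepsilon\le\rho_0/3$, the expected number of iterations needed to reach $\rho_k\le\varepsilon$, and hence $\|x_k-x^*\|\le\kappa\varepsilon$, is*

$$O\Big(JD^2\big(\Lambda+\log\log(\rho_0/\varepsilon)\big)\Big).\tag{11}$$

*The expected number of safeguard calls in the entire run is $O(JD^2\Lambda)$. The implied constants are absolute.*

The proof uses two lemmas, which will serve again in Section 5. We call a ball $B_{\theta s}(z)$ *admissible* at iteration $k$ if $0<s\le\rho_k$ and $\|z-x^*\|\le2\kappa s$.

**Lemma 4.1** *Assume (A1), and let $Y$ be uniformly distributed in an admissible ball.*

*(a) Let $f$ be of type $(J,D,H)$. There are a nonempty set $S$ of at most $JD+1$ numbers and a constant $K_0\ge1$ with $\log K_0=O(\Lambda)$, both fixed before the run, such that*

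$$\mathbb E\operatorname{err}_f(x^*,Y)+\delta_k\le K_0\rho_ke^{-\Delta_k/D},\qquad\Delta_k=\operatorname{dist}(\log r_k,S).$$

*(b) If $f$ has generic order $p$ at $x^*$ and $1<p'<p$, then $\mathbb P(\operatorname{err}_f(x^*,Y)>r_k^{p'})\le C\rho_k^c$, where $C,c>0$ depend only on $f,x^*,p',\kappa,\theta$.*

**Proof:**
Put $\sigma=\theta s$ and $r=3\kappa s\le r_k$. Then $B_{2\sigma}(z)\subset B_r(x^*)\subset X$ and $r/\sigma=3\kappa/\theta$.

(a) Add the point $\log r_0$ to the set given by Theorem 3.1 at $x^*$. In the first term of (6), use $\varphi_S(r)\le\varphi_S(r_k)=3\kappa\rho_ke^{-\Delta_k/D}$. Since $\log r_0\in S$, we have $\rho_k/\rho_0\le e^{-\Delta_k/D}$, and so

$$Hr^2/2+\delta_k\le(5\kappa^2H\rho_0+1)\rho_ke^{-\Delta_k/D}.$$

(b) The density of $Y$ is at most $(3\kappa/\theta)^n$ times the uniform density on $B_r(x^*)$. Apply Definition 3.1 and use $r\le r_k$. □

**Lemma 4.2** *Consider any trial rule followed by the test above. Let $S$ be a fixed set of $N\ge1$ numbers, $\Delta_k=\operatorname{dist}(\log r_k,S)$, $K\ge2$ and $0<\beta\le1$. Suppose that, conditionally on the past, $\mathbb E\hat\rho_k\le K\rho_ke^{-\beta\Delta_k}$ at every iteration. Then the expected number of safeguard calls is $O(N\beta^{-1}\log K)$. For $\varepsilon\le\rho_0/3$, the expected number of $k$ with $\rho_k>\varepsilon$ is $O(N\beta^{-1}(\log K+\log\log(\rho_0/\varepsilon)))$.*

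**Proof:**
The numbers $t_k=\log r_k$ decrease by at least $\log2$ at each iteration. By Markov's inequality, the conditional probability of a call at iteration $k$ is at most $\min\{1,2Ke^{-\beta\Delta_k}\}$. Along any run, the sum of these numbers is at most

$$2N\sum_{i\ge0}\min\{1,2K2^{-\beta i}\}=O(N\beta^{-1}\log K).$$

This proves the first claim.

Call $k$ *good* if $\hat\rho_k\le2K\rho_ke^{-\beta\Delta_k}$. Each iteration is good with conditional probability at least $1/2$. The expected number of $k$ with $\rho_k>\varepsilon$ is therefore at most twice the expected number of good ones. We bound the latter number along every run.

Put $W=2\beta^{-1}\log(2K)$ and $T=\log(\rho_0/\varepsilon)\ge1$. Only $O(NW)$ indices have $\Delta_k<W$. If $k$ is good and $\Delta_k\ge W$, then $\hat\rho_k\le\rho_ke^{-\beta\Delta_k/2}\le\rho_k/2$. The trial is then accepted, and

$$t_k-t_{k+1}\ge\beta\Delta_k/2.$$

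For $i\ge0$, consider the good indices with $2^iW\le\Delta_k<2^{i+1}W$. The corresponding $t_k$ lie in $2N$ intervals of length $2^iW$ and are at least $\beta2^iW/2$ apart. There are thus at most $2N(2/\beta+1)$ of them. If $2^i\ge T$, such an index has $t_k-t_{k+1}\ge T$, so $\rho_{k+1}\le\varepsilon$. All these values of $i$ together contribute at most one index with $\rho_k>\varepsilon$. Summing over the remaining $i$, of which there are at most $1+\log_2T$, completes the proof. □

**Proof of Theorem 4.1:**
By (A1), the ball $B_{\theta\rho_k}(x_k)$ is admissible. Put $\eta=\operatorname{err}_f(x^*,y_k)+\delta_k$. By (5), $\eta\le2(\kappa+\theta)\rho_k+\rho_k\le4\kappa\rho_0$. Assumption (A2) with $b=f(x^*)-\ell_{y_k}(x^*)$ shows that an exact trial pair exists.

For any trial pair $(z,v)$, the vector

$$b=f(x^*)+f'(y_k)(z-x^*)+v=\big(\ell_{y_k}(z)+v\big)+\big(f(x^*)-\ell_{y_k}(x^*)\big)$$

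has norm at most $\eta$. Hence $\|z-x^*\|\le\kappa\eta$ by (A2), and

$$\hat\rho_k\le\|b\|+2\|z-x^*\|\le3\kappa\big(\operatorname{err}_f(x^*,y_k)+\delta_k\big).\tag{12}$$

By Lemma 4.1(a), Lemma 4.2 applies with $N\le JD+1$, $\beta=1/D$ and $K=3\kappa K_0$. □

For strongly monotone problems the safeguard can be the ellipsoid method, whose use for variational inequalities goes back to Lüthi [13]. A *forward–backward step* is an evaluation of $G(c)=(I+F/\kappa)^{-1}(c-f(c)/\kappa)$.

**Corollary 4.1** *Let (1) be strongly monotone with known $\kappa$, and let $f$ be of type $(J,D,H)$. From any starting pair, residual $\varepsilon\le\rho_0/3$ is reached with an expected number (11) of Newton steps and an expected number $O(n^2JD^2\Lambda^2)$ of forward–backward steps.*

**Proof:**
The map $G$ fixes $x^*$ and is a contraction with factor $(1-\kappa^{-2})^{1/2}$. Put $u=c-G(c)$, so that $\|u\|\le2\|c-x^*\|$. Then $(G(c),\kappa u-f(c))$ is a pair with residual at most $(\kappa+1)\|u\|\le4\kappa\|c-x^*\|$. Also

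$$\langle u,c-x^*\rangle\ge\frac{\|c-x^*\|^2}{2\kappa^2}\ge\frac{\|u\|\,\|c-x^*\|}{4\kappa^2}.$$

If that residual exceeds $\rho_k/2$, the half-space $\{z:\langle u,z-c\rangle\le0\}$ therefore contains the ball of radius $\rho_k/(32\kappa^3)$ about $x^*$.

Run the ellipsoid method from $B_{2\kappa\rho_k}(x_k)$, which contains this ball, making these cuts at the centers $c$. Each cut multiplies the volume by at most $e^{-1/(2n+2)}$ [11]. A pair with residual at most $\rho_k/2$ is thus found within $O(n^2\log(2\kappa))$ cuts. Now apply Theorem 4.1. □

We turn to the asymptotic behavior.

**Theorem 4.2** *Assume (A1) and (A2), and let $f$ have generic order $p$ at $x^*$. Almost surely, the safeguard is called finitely often, and either the method stops at $x^*$ or*

$$\liminf_{k\to\infty}\frac{\log\rho_{k+1}}{\log\rho_k}\ge p.$$

*For $f$ of type $(J,D,H)$ this holds with $p=D/(D-1)$. With the problem, $\kappa$ and $\theta$ fixed, the probability that the safeguard is ever called tends to zero with $\rho_0$.*

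**Proof:**
Fix $p'\in(1,p)$. By Lemma 4.1(b), the event $\operatorname{err}_f(x^*,y_k)>r_k^{p'}$ has probability at most $C\rho_0^c2^{-ck}$. Almost surely only finitely many of these events occur, and with probability $1-O(\rho_0^c)$ none occurs. Outside the $k$th event, (12) gives

$$\hat\rho_k\le3\kappa\big((3\kappa\rho_k)^{p'}+\rho_k^2\big),$$

which is at most $\rho_k/2$ for small $\rho_k$. It remains to let $p'$ increase to $p$ along a sequence. □

## 5 Convergence analysis of a Newton type method with memory

We now drop (A2). Example 2.1 suggests that several linearizations should be imposed at once. Charisopoulos and Davis [7] do this for a sharp scalar function. Our version keeps $F$ in the subproblem and samples the points of linearization. It assumes that $\kappa$ is known.

Replace the trial of Section 4 by the following one. Start from $(z_0,w_0)=(x_k,v_k)$. For $j=0,\dots,2n$:

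1. Put $s_j=\min\{\rho(z_j,w_j),\rho_k\}$. If $s_j=0$, stop with a solution. Otherwise draw $y^j$ uniformly in $B_{\theta s_j}(z_j)$.
2. If $j<2n$, let $(z_{j+1},w_{j+1})$ be a feasible point, with value within $\delta_k$ of the minimum, of the problem

$$\text{minimize}\ \max_{i\le j}\|\ell_{y^i}(z)+w\|\quad\text{subject to}\quad w\in F(z),\ \ \|z-x_k\|\le\kappa\rho_k.\tag{13}$$

The trial pair is the $(z_j,w_j)$ with the least residual $\hat\rho_k$.

Under (A1), the pair $(x^*,-f(x^*))$ is feasible in (13), and every feasible $z$ lies in $X$. The minimum is attained because the graph of $F$ is closed. Problem (13) is convex when this graph is convex, in particular for equations, but not in general.

**Theorem 5.1** *Assume only (A1).*

*(a) If $f$ is of type $(J,D,H)$, both bounds of Theorem 4.1 hold for the method with memory.*

*(b) If $f$ has generic order $p$ at $x^*$, the conclusions of Theorem 4.2 hold for this method with order $(1+p)/2$ in place of $p$. This applies, with some $p>1$, to every Lipschitz subanalytic $f$.*

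**Proof:**
Put $\eta=\max_j\operatorname{err}_f(x^*,y^j)+\delta_k>0$. We first show that

$$\hat\rho_k\le26\,n\sqrt{\kappa\rho_k\eta}.\tag{14}$$

We may assume that the trial does not stop early and, since $\hat\rho_k\le\rho_k$, that $\eta\le\rho_k$. Write $A_j=f'(y^j)$, $\xi_j=z_j-x^*$ and $d_j=w_j+f(x^*)$. For all $i,j$, the vectors $\ell_{y^i}(z_j)+w_j$ and $A_i\xi_j+d_j$ differ by at most $\eta$.

Comparison with $(x^*,-f(x^*))$ in (13) gives $\|\ell_{y^i}(z_j)+w_j\|\le\eta$ for $i<j$. By (5),

$$\|\ell_{y^j}(z_j)+w_j\|\ge\rho(z_j,w_j)-2\theta s_j\ge\hat\rho_k/2.$$

With $V_j=A_j-A_0$, it follows that

$$\|V_i\xi_j\|\le4\eta\quad(i<j),\qquad\|V_j\xi_j\|\ge\hat\rho_k/2-3\eta\quad(j\ge1).\tag{15}$$

We now use a determinant argument known from the theory of linear bandits [19]. Put $M=2n$, $R=2\kappa\rho_k$ and

$$G_j=(4\eta/R)^2I+\sum_{1\le i<j}V_i^{\mathsf T}V_i,\qquad 1\le j\le M+1.$$

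Since $\|\xi_j\|\le R$, (15) gives $\xi_j^{\mathsf T}G_j\xi_j\le16M\eta^2$ for $1\le j\le M$. All eigenvalues of $G_j^{-1/2}G_{j+1}G_j^{-1/2}$ are at least 1, so its determinant is at least its largest eigenvalue. Thus

$$\frac{\det G_{j+1}}{\det G_j}\ge\frac{\|V_j\xi_j\|^2}{16M\eta^2}.$$

On the other hand, $\|V_i\|\le2$ and $\eta\le R/2$ give

$$\frac{\det G_{M+1}}{\det G_1}\le\Big(1+\frac{MR^2}{4\eta^2}\Big)^n\le\Big(\frac{\sqrt M\,R}{\eta}\Big)^M.$$

Hence some $j\ge1$ satisfies $\|V_j\xi_j\|^2\le16M^{3/2}R\eta\le100n^2\kappa\rho_k\eta$. With (15), this proves (14).

Each sampling ball is admissible, because

$$\|z_j-x^*\|\le\min\{\kappa\rho(z_j,w_j),2\kappa\rho_k\}\le2\kappa s_j.$$

We can therefore apply Lemma 4.1 to each $y^j$, conditionally on the preceding draws.

For (a), this gives $\mathbb E\eta\le(2n+1)K_0\rho_ke^{-\Delta_k/D}$. By (14) and Jensen's inequality, Lemma 4.2 applies with $\beta=1/(2D)$ and $\log K=O(\Lambda)$.

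For (b), outside an event of conditional probability at most $(2n+1)C\rho_k^c$ we have $\eta\le r_k^{p'}+\rho_k^2$. Then (14) gives $\hat\rho_k=O(\rho_k^{(1+p')/2})$, and we conclude as in Theorem 4.2. □

**Remark 5.1** A safeguard is always available under (A1). Take a $\rho_k/4$-net of $B_{\kappa\rho_k}(x_k)$ with at most $(9\kappa)^n$ points. For each net point $y$, minimize $\|f(y)+v\|$ subject to $v\in F(z)$ and $\|z-y\|\le\rho_k/4$. The best value is at most $\rho_k/4$, so the corresponding pair has residual at most $\rho_k/2$.

An exponential cost cannot be avoided if $f$ is known only through local evaluations. Take $F=0$, a unit vector $b$, a large $\kappa$, and

$$f(x)=\min\big\{\|x-a\|,\max\{1,2\|x\|/\kappa\}\big\}\,b,\qquad1\le\|a\|\le\kappa/2-1.$$

Then (A1) holds with $x^*=a$ and $X=\mathbb R^n$. Outside $B_1(a)$ the function does not depend on $a$, so a method must search a ball of radius $\kappa/2$ for a hidden unit ball. Theorem 5.1(a) shows that the expected number of times this cost is paid is bounded independently of $\varepsilon$.

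## 6 Sharpness of the results

The order in Theorem 4.2 is attained in dimension one. Take $p=D/(D-1)$, $F=0$ and $f(x)=x/2+|x|^p/8$ on $(-1,1)$, which is of type $(2,D,0)$. The exact trial point is $(p-1)|y_k|^p/(8f'(y_k))$, and $|y_k-x_k|\le|x_k|/4$. The order is therefore exactly $p$.

The factor $JD^2$ is attained too. The next theorem concerns the method of Section 4; it is not a lower bound for all algorithms.

**Theorem 6.1** *Fix $J\ge1$, $D\ge6$ and $\theta$, and put $m=\lfloor D/6\rfloor$. For each small $\varepsilon$ there is a strongly monotone equation on $\mathbb R$, with $\kappa=2$ and $f$ of type $(J,D,0)$, with the following property. The exact method started at $x_0=1$ never calls the safeguard, and with probability $1-o(1)$ it needs at least $(1-o(1))Jm^2\log\log(1/\varepsilon)$ iterations to reach residual $\varepsilon$, as $\varepsilon\to0$.*

**Proof:**
Define $L$ by $\varepsilon=\frac12e^{-2JmL}$. Implied constants may depend on $m,J,\theta$, but not on $L$. Put

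$$u(t)=c_L-\sum_{i=0}^{2m-2}(-1)^i\log\cosh(t+iL),\qquad Q(t)=\tfrac18\max_{0\le l<J}e^{u(t+2mlL)/m},$$

where $c_L$ is chosen so that $\max u=0$. Let $f(x)=x/2+xQ(\log|x|)$, with $f(0)=0$.

For each $l$, the function $e^{2u(\log|x|+2mlL)}$ is a quotient $U_l(x)/U_l^*(x)$ of polynomials of degree at most $4m$. The graph of $xQ(\log|x|)$ is covered by the $J$ curves $(8w)^{2m}U_l^*(x)=x^{2m}U_l(x)$, of degree at most $6m$.

The derivative $-u'(t)$ is an alternating sum of an odd number of increasing terms $\tanh(t+iL)$, so $|u'|\le1$. Hence $|Q'|\le Q\le1/8$ and $1/2\le f'\le3/4$ almost everywhere. Thus $f$ has the stated type and modulus. The trial point is

$$y_kQ'(\log|y_k|)/f'(y_k).$$

Its modulus is at most $|y_k|/4$. Since $|y_k-x_k|\le|x_k|/6$ and $|x|/2\le|f(x)|\le5|x|/8$, it is always accepted.

Let $S=\{-2iL:0\le i<Jm\}$. From $\log\cosh t=|t|+O(1)$ we get

$$\log Q(t)=-\operatorname{dist}(t,S)/m+O(1).$$

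In the sum for $u'(t)$, the terms other than the one with the least $|t+iL|$ cancel up to $O(e^{-L})$. For large $L$ it follows that $|Q'(t)|\ge Q(t)/(2mL)$ for almost every $t$ with $\operatorname{dist}(t,L\mathbb Z)\ge1/L$. The number $\log|y_k|$ violates this condition with conditional probability $O(1/L)$. Put $t_k=\log|x_k|$ and $c=2\log L$. With probability $1-o(1)$, we therefore have

$$0<t_k-t_{k+1}\le\operatorname{dist}(t_k,S)/m+c\qquad\text{for all }k\le\sqrt L.\tag{16}$$

Assume (16). We may also assume that residual $\varepsilon$ is reached within $\sqrt L$ iterations, since otherwise there is nothing to prove. At that moment $t_k\le-2JmL$. For $s\in S$, let $k$ be the first index with $t_k\le s$, and put $d_j=s-t_{k+j}$. By (16), $d_0\le c$ and $d_{j+1}\le(1+1/m)d_j+c$, whence $d_j<2mc\,e^{j/m}$. So at least $m\log(L/(2mc))$ of the numbers $t_k$ lie in $(s-L,s]$. These $Jm$ intervals are disjoint, and $\log(L/(2mc))\sim\log\log(1/\varepsilon)$. □

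Finally, Theorems 4.1 and 4.2 fail for the unperturbed method (2). The construction uses repeated squaring, as do the classical examples of large Łojasiewicz exponents.

**Proposition 6.1** *Let $m\ge1$ and $n=2m+1$. There is a strongly monotone inclusion in $\mathbb R^n$, with $\kappa=4$ and $f$ of type $(4,10,0)$, for which (2) has order exactly $1+2^{-m}$ from certain starting points arbitrarily close to $x^*$. From such a point it needs at least $(1-o(1))2^m\log\log(1/\varepsilon)$ steps to reach residual $\varepsilon$.*

**Proof:**
Use coordinates $(r,\xi_1,\dots,\xi_m,\alpha_1,\dots,\alpha_m)$, and let $e_0$ be the first basis vector. Put $\gamma=2^{-m}$, $p_1=r^3$, $p_i=r\xi_{i-1}$ for $i\ge2$, and $h_i=\xi_i^2-p_i$. For small $\delta>0$ define

$$\psi=r^9(\delta-r)-\sum_ih_i^2-\sum_i(\alpha_i\xi_i-r^3)^2,\qquad\tau=\xi_m\sum_{i=1}^m2^{i-1-m}\frac{h_i\alpha_i^2}{r^6}.$$

Let $g=\max\{-\psi,\min\{\tau,\psi\}\}$ on $U=\{\psi>0\}$, and $g=0$ elsewhere. This function is continuous and has four pieces of degree at most 10. Let $\Gamma(r)$ be the point with first coordinate $r$ and with $\xi_i=r^{1+2^{-i}}$, $\alpha_i=r^{2-2^{-i}}$. For $0<r<\delta$ we have $\tau=0<\psi$ at $\Gamma(r)$, so $g=\tau$ near that point.

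On $U$ we have $0<r<\delta$, and $|h_i|$ and $|\alpha_i\xi_i-r^3|$ are at most $r^{9/2}$. By induction on $i$, with constants depending only on $m$,

$$\xi_i^2/p_i=1+O(r^{3/2}),\qquad\alpha_i\xi_i/r^3=1+O(r^{3/2}),\qquad|\xi_i|\asymp r^{1+2^{-i}},\qquad|\alpha_i|\asymp r^{2-2^{-i}}.$$

Hence $h_i\alpha_i^2/r^6=O(r^{3/2})$, and its differential is $2\,d\xi_i/\xi_i-dp_i/p_i+O(r^{-1/2})$. Both error terms vanish on $\Gamma$. The weighted sum telescopes:

$$d\tau=d\xi_m-(1+\gamma)\frac{\xi_m}r\,dr+O(r^{1/2}),$$

again with no error on $\Gamma$. For small $\delta$, the gradients of $\tau$ and $\psi$ have norm at most 2 on $U$, so $g$ is 2-Lipschitz. Therefore $f(x)=x/2-g(x)e_0/8$ is 1-Lipschitz and strongly monotone with modulus $1/4$.

Put $s=\gamma r^{1+\gamma}/8$. The formula for $d\tau$ gives $\ell_{\Gamma(r)}(\Gamma(s))+\Gamma(s)/2+\Phi(s)=0$, where

$$\Phi(s)=se_0-\Gamma(s)+\tfrac18\big(s^{1+\gamma}-(1+\gamma)r^\gamma s\big)e_0.$$

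After $r$ is expressed in terms of $s$, this is a finite sum of powers of $s$ with exponents greater than 1. It is thus $1/2$-Lipschitz on some interval $[0,s_0]$. Extend it continuously to $\mathbb R$ by constants, and set $F(z)=\{z/2+\Phi(\langle z,e_0\rangle)\}$. This map is continuous and monotone, hence maximal monotone, and $x^*=0$.

For small $r$, the unique Newton iterate following $\Gamma(r)$ is $\Gamma(\gamma r^{1+\gamma}/8)$. Both the norm of $\Gamma(r)$ and its residual are asymptotic to $r$. The claims follow, since $\log(1+\gamma)\le2^{-m}$. □

## References

[1] Alphonse, A.; Dvurechensky, P.; Sirotenko, C. (2026) "Skip the Hessian, keep the rates: globalized semismooth Newton with lazy Hessian updates", arXiv:2602.08069.

[2] Bolte, J.; Daniilidis, A.; Lewis, A.S. (2009) "Tame functions are semismooth", *Math. Program.* **117**: 5–19.

[3] Bonnans, J.-F. (1994) "Local analysis of Newton-type methods for variational inequalities and nonlinear programming", *Appl. Math. Optim.* **29**: 161–186.

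[4] Brudnyi, Yu.A.; Ganzburg, M.I. (1973) "On an extremal problem for polynomials in $n$ variables", *Math. USSR Izv.* **7**: 345–356.

[5] Burke, J.V.; Lewis, A.S.; Overton, M.L. (2005) "A robust gradient sampling algorithm for nonsmooth, nonconvex optimization", *SIAM J. Optim.* **15**: 751–779.

[6] Cabuzel, C.; Pietrus, A.; Burnet, S. (2015) "Local convergence of exact and inexact Newton's methods for subanalytic variational inclusions", *Rev. Mat. Teor. Apl.* **22**: 31–47.

[7] Charisopoulos, V.; Davis, D. (2022) "A superlinearly convergent subgradient method for sharp semismooth problems", arXiv:2201.04611.

[8] Cibulka, R.; Dontchev, A.L.; Kruger, A.Y. (2018) "Strong metric subregularity of mappings in variational analysis and optimization", *J. Math. Anal. Appl.* **457**: 1247–1282.

[9] Dontchev, A.L. (1996) "Uniform convergence of the Newton method for Aubin continuous maps", *Serdica Math. J.* **22**: 385–398.

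[10] Gfrerer, H.; Outrata, J.V. (2021) "On a semismooth\* Newton method for solving generalized equations", *SIAM J. Optim.* **31**: 489–517.

[11] Grötschel, M.; Lovász, L.; Schrijver, A. (1988) *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin.

[12] Izmailov, A.F.; Kurennoy, A.S.; Solodov, M.V. (2013) "The Josephy–Newton method for semismooth generalized equations and semismooth SQP for optimization", *Set-Valued Var. Anal.* **21**: 17–45.

[13] Lüthi, H.-J. (1985) "On the solution of variational inequalities by the ellipsoid method", *Math. Oper. Res.* **10**: 515–522.

[14] Ostrowski, A. (1940) "Recherches sur la méthode de Graeffe et les zéros des polynomes et des séries de Laurent", *Acta Math.* **72**: 99–257.

[15] Piétrus, A. (2000) "Does Newton's method for set-valued maps converges uniformly in mild differentiability context?", *Rev. Colombiana Mat.* **32**: 49–56.

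[16] Qi, L.; Sun, J. (1993) "A nonsmooth version of Newton's method", *Math. Program.* **58**: 353–367.

[17] Robinson, S.M. (1980) "Strongly regular generalized equations", *Math. Oper. Res.* **5**: 43–62.

[18] Roubal, T. (2026) "On semilocal convergence of a semismooth\* Newton method", arXiv:2611.32177.

[19] Russo, D.; Van Roy, B. (2013) "Eluder dimension and the sample complexity of optimistic exploration", *Adv. Neural Inf. Process. Syst.* **26**.

[20] Spielman, D.A.; Teng, S.-H. (2004) "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time", *J. ACM* **51**: 385–463.

[21] Van den Dries, L.; Miller, C. (1996) "Geometric categories and o-minimal structures", *Duke Math. J.* **84**: 497–540.

[22] Yomdin, Y.; Comte, G. (2004) *Tame Geometry with Application in Smooth Analysis.* Lecture Notes in Math. **1834**, Springer, Berlin.
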